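# Bisimulation Metrics Need Convex Programs of Nearly Quartic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Calo et al. (2024) showed that bisimulation metrics between Markov chains are optimal transport distances, and expressed them through a linear program over occupancy couplings. For chains with $n$ states, this program has about $n^4$ inequalities, although its input and output consist of only $O(n^2)$ numbers. We prove that this size is optimal up to logarithmic factors, among all linear programs and for essentially every density of the transition kernels. The bound is unconditional, and holds for exact formulations of a single distance. For programs that compute the distances between all pairs of states, it holds even if an additive error of $1/\mathrm{polylog}(n)$ is allowed. It also extends to arbitrary convex constraints of small dimension, so that entropy regularization, second-order cones and small semidefinite blocks cannot lower the exponent. To our knowledge, the best previous lower bound was quadratic in $n$.

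## 1 Introduction

Much of what can be done with a distance depends on how it is written as an optimization problem. A compact convex formulation provides duality, sensitivity analysis and a large supply of algorithms. For distances between Markov chains, such a formulation was given by Calo et al. (2024). They identified bisimulation metrics with bicausal optimal transport distances, characterized these by a linear program (LP) over *occupancy couplings*, and derived Sinkhorn Value Iteration by regularizing this LP with a conditional entropy.

This framework has since been used to estimate distances from samples (Calo et al., 2025) and to fit Markov chains by differentiation (Calo et al., 2026). Its main expense is its size: there is a nonnegative variable for every pair of transitions, which makes $n^4$ variables for dense chains on $n$ states. The cost depends only on a marginal of dimension $n^2$, and a good choice of auxiliary variables often shrinks an LP dramatically. One may therefore hope for a formulation of size $n^3$ or $n^2$, at least an approximate one. The only obstacle we are aware of is the $\Omega(n^2)$ bound for static optimal transport (Fiorini et al., 2013).

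In this paper we show that the exponent $4$ cannot be improved. We construct a simple chain for which every exact formulation needs $n^4/\mathrm{polylog}(n)$ constraints. The same is true of every formulation of the whole metric with inverse-polylogarithmic accuracy. The formulation may depend arbitrarily on the chain, and may use any number of variables and equations and any convex constraints of bounded dimension. The proof follows the factorization approach of Yannakakis (1991), and combines the polynomial method of Razborov (2003) with the Fourier analysis of hidden matchings of Gavinsky et al. (2008). Appendix A discusses these and other sources.

**Notations.** We write $\Delta_{\mathcal S}$ for the distributions on a finite set $\mathcal S$, and abbreviate $\mathcal X\times\mathcal Y$ and $(x,y)$ as $\mathcal{XY}$ and $xy$. Throughout, $L=\ln n$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde\Omega(\cdot)$ hides powers of $L$. Expectations over $\{\pm1\}^N$ are uniform, and $\widehat g(I)=\mathbb E[g(z)\prod_{a\in I}z_a]$ denotes a Fourier coefficient.

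## 2 Preliminaries

### 2.1 Optimal transport between Markov chains

Consider two chains with finite state spaces $\mathcal X,\mathcal Y$ and kernels $P_{\mathcal X},P_{\mathcal Y}$, a discount factor $\gamma\in(0,1)$, and a cost $c\in[0,1]^{\mathcal{XY}}$. A *transition coupling* $\pi$ assigns to each $xy$ an element of $\Pi_{xy}$, the set of couplings of $P_{\mathcal X}(\cdot|x)$ and $P_{\mathcal Y}(\cdot|y)$. When started from $xy$, it induces the distribution
$$\nu^\pi_{xy}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[X_tY_t=\cdot\,].$$
We work with the normalized distance $d_c(xy)=\min_\pi\langle c,\nu^\pi_{xy}\rangle\in[0,1]$, which is $1-\gamma$ times the distance $\mathbb W_\gamma$ of Calo et al. (2024). One transition coupling is optimal for all $xy$, and $d_c$ is the unique solution of
$$d_c(xy)=(1-\gamma)c(xy)+\gamma\min_{p\in\Pi_{xy}}\langle p,d_c\rangle \tag{1}$$
(Moulos, 2021). For costs $c(xy)=|r_{\mathcal X}(x)-r_{\mathcal Y}(y)|$ induced by rewards, $d_c$ is the bisimulation metric.

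Given $\nu_0\in\Delta_{\mathcal{XY}}$, the LP of Calo et al. (2024) minimizes $\langle c,\nu\rangle$ over $\nu$ and $\mu\ge0$ subject to
$$
\begin{gathered}
\nu(xy)=(1-\gamma)\nu_0(xy)+\gamma\sum_{x'y'}\mu(x'y',xy),\\
\sum_{y'}\mu(xy,x'y')=\nu(xy)P_{\mathcal X}(x'|x),\qquad \sum_{x'}\mu(xy,x'y')=\nu(xy)P_{\mathcal Y}(y'|y).
\end{gathered}\tag{2}
$$
Its value is $\langle\nu_0,d_c\rangle$. (They state this for a point mass $\nu_0$, and their proof applies to any $\nu_0$.) If the kernels have $E_{\mathcal X}$ and $E_{\mathcal Y}$ nonzero entries, only $E_{\mathcal X}E_{\mathcal Y}$ entries of $\mu$ need to be kept.

### 2.2 Convex formulations

For integers $R,k\ge1$, we say that a convex set $Q$ has *size $(R,k)$* if
$$Q=\{q\in\mathcal A:\ A_r(q)\in K_r\text{ for } r=1,\dots,R\},$$
where $\mathcal A$ is an affine space of any finite dimension, each $A_r$ is an affine map into $\mathbb R^k$, and each $K_r\subseteq\mathbb R^k$ is convex. An LP with $R$ inequalities has size $(R,1)$. The epigraph of an entropy term $u\log(u/v)$ has $k=3$, and a semidefinite block of order $b$ has $k=b(b+1)/2$.

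Fix the kernels, $\gamma$, and a set $\mathcal P\subseteq\mathcal{XY}$ of initial pairs. The cost may enter a program through its objective or through its constraints, and we allow both.

- A *primal formulation* consists of a convex set $Q$ of points $q=(\nu_0,z)$ with $\nu_0\in\Delta_{\mathcal P}$, and an objective $\Phi(c,q)$ that is affine in each argument. It is *$\varepsilon$-accurate* if, for all $c\in[0,1]^{\mathcal{XY}}$ and $\nu_0\in\Delta_{\mathcal P}$,
$$\Big|\inf_{z:\,(\nu_0,z)\in Q}\Phi(c,(\nu_0,z))-\langle\nu_0,d_c\rangle\Big|\le\varepsilon.$$
- A *dual formulation* is a convex set $Q$ of points $(c,V,z)$ with $c\in[0,1]^{\mathcal{XY}}$ and $V\in\mathbb R^{\mathcal P}$. It is *$\varepsilon$-accurate* if all of its points satisfy $V\le d_c+\varepsilon$ on $\mathcal P$, and every cost $c$ appears in a point with $V\ge d_c-\varepsilon$ on $\mathcal P$.

The size of a formulation is that of $Q$. Only the values are required to be correct: the variables $z$ need not have anything to do with couplings.

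Program (2) is an exact primal formulation for all pairs, with $k=1$ and $R\le E_{\mathcal X}E_{\mathcal Y}+|\mathcal X||\mathcal Y|$. Adding a small multiple of the conditional entropy gives an approximate formulation with $k=3$ and $R=O(E_{\mathcal X}E_{\mathcal Y})$. Programs that maximize $V$ subject to Bellman inequalities are dual formulations.

## 3 The occupancy-coupling program is nearly optimal

For integers $D,m\ge1$, the chain $M_{D,m}$ has a *root*, a *sink*, $D$ *starting states*, $4m$ *core states*, and two *private states* $(i,1),(i,2)$ for each starting state $i$. It moves as follows.

- The root moves to the sink with probability $1/2$, and otherwise to a uniformly random starting state.
- The starting state $i$ moves to each of its two private states with probability $1/6$, and to each core state with probability $1/(6m)$.
- All other states are absorbing.

There are $3D+4m+2$ states and $\Theta(Dm)$ transitions, so Program (2) for two copies of this chain has $O(D^2m^2)$ inequalities. Our main result gives a nearly matching lower bound.

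**Theorem 1.** *Let $n$ exceed a sufficiently large absolute constant, and let $D\ge1$ and $m\ge L^9$ satisfy $3D+4m+2\le n$. Let both chains be $M_{D,m}$ and let $\gamma\in(0,1)$. Consider a primal or dual formulation of size $(R,k)$ that is $\varepsilon$-accurate either*

*(a) for all pairs of states, with $\varepsilon\le\gamma L^{-7}$, or*

*(b) for the single pair of roots, with $\varepsilon\le\gamma^2(1-\gamma)L^{-7}/D$.*

*Then*
$$R\ \ge\ \frac{D^2m^2}{(k+2)^{11}L^{74}}.$$

Taking $D=m=\lfloor(n-2)/7\rfloor$ gives $R=\widetilde\Omega(n^4)$ for bounded $k$, and $R\ge n^{4-o(1)}$ for $k=n^{o(1)}$. By part (b), the polytope of state-pair occupancies from a single initial pair has dimension at most $n^2$, yet every polyhedron that projects onto it has $\widetilde\Omega(n^4)$ facets. By part (a), the whole metric has no approximate LP of size $n^{4-\delta}\mathrm{poly}(1/\varepsilon)$ for any $\delta>0$, even for $\gamma=1/2$. Taking $D=\Theta(n)$ and smaller $m$ shows that the size $E_{\mathcal X}E_{\mathcal Y}$ is nearly optimal for sparse chains as well.

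## 4 A slack matrix for transition couplings

The first step is to show that a small formulation yields a decomposition of the matrix of suboptimality gaps.

**Lemma 1.** *Let $\varepsilon>0$, and suppose that there is an $\varepsilon$-accurate formulation of size $(R,k)$ for $\mathcal P$. Consider a finite matrix with rows indexed by pairs $(xy,\pi)$ with $xy\in\mathcal P$, columns indexed by costs $c$, and entries $\langle c,\nu^\pi_{xy}\rangle-d_c(xy)$. This matrix is within $3\varepsilon$, entrywise, of a sum of $R$ nonnegative matrices of rank at most $k+1$.*

We now choose the rows and columns. Let $A$ and $B$ be the cores of the first and second chain, and let $w=(i,j)$ denote a pair of starting states, one from each chain.

A *plan* $p$ consists of partitions $A=A_0\cup A_1\cup A_2$ and $B=B_0\cup B_1\cup B_2$, each into parts of sizes $2m,m,m$, and a perfect matching between $A_0$ and $B_0$. It defines a coupling in $\Pi_{ij}$ that puts mass $1/(6m)$ on each of the following $6m$ pairs:

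- the $2m$ edges of the matching,
- the pairs $(a,(j,\ell))$ with $a\in A_\ell$ and $\ell\in\{1,2\}$,
- the pairs $((i,\ell),b)$ with $b\in B_\ell$ and $\ell\in\{1,2\}$.

A *core labeling* is a pair $\omega=(u,v)\in\{\pm1\}^A\times\{\pm1\}^B$ with $\sum_a u(a)=\sum_b v(b)=0$. A *private labeling* $s\in\{\pm1\}^{4D}$ labels the private states of both chains. We write $s_i$ and $s'_j$ for the two private labels of $i$ and of $j$.

Let $N_{+-}$ and $N_{-+}$ count the pairs, among the $6m$ above, that are labeled $(+,-)$ and $(-,+)$. If mismatched labels cost $1$, the plan costs $(N_{+-}+N_{-+})/(6m)$. The optimal cost over $\Pi_{ij}$ is the total variation distance between the two label distributions, which is $|N_{+-}-N_{-+}|/(6m)$. The difference defines the *slack matrix*
$$S\big((w,p),(\omega,s)\big)=\frac{\min(N_{+-},N_{-+})}{3m}\in[0,1].\tag{3}$$

**Theorem 2.** *Let $n,D,m$ be as in Theorem 1. If a sum of $R$ nonnegative matrices of rank at most $k_0$ is within $L^{-6}$ of $S$ entrywise, then $R\ge D^2m^2/((k_0+1)^{11}L^{74})$.*

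The idea is that a mismatched edge can be made optimal by changing the private labels of either $i$ or $j$. A term of the sum that accounts for the waste on such an edge must therefore depend on both sets of labels. Each term can do so for only a few pairs $w$, while each $w$ needs nearly $m^2$ terms to cover the possible edges. Lemma 1 and Theorem 1 are proved in Appendix B, and Theorem 2 in Appendix C.

## 5 Discussion

**Robustness.** The hardness does not depend on absorbing states. Moving each row of both kernels by $\rho$ in total variation changes the minimum in Equation (1) by at most $2\rho$, and hence $d_c$ by at most $2\rho/(1-\gamma)$. After halving $\varepsilon$, Theorem 1 thus holds in a neighborhood of $M_{D,m}$, which contains fully supported kernels.

Nor does it require unusual costs. In part (a), a dual formulation only needs to contain near-optimal points for bisimulation costs with rewards in $\{0,1\}$.

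**Size and running time.** Theorem 1 bounds the size of programs, and is not a lower bound on the running time of arbitrary algorithms. It does apply to every solver that writes down such a program or stores a number for each constraint. In our example, each of the $D^2$ starting pairs has its own LP of size $O(m^2)$. The theorem says that combining them into one program saves almost nothing, although they all share the same costs on the core.

**Limitations of the theory.** The powers of $L$ and $k$ are not optimized, and a single large semidefinite block is not covered. We do not know whether the whole metric needs size $n^{4-o(1)}$ at constant accuracy. For a single distance, fixed $\gamma$ and $\varepsilon\le\gamma^2(1-\gamma)L^{-7}$, part (b) gives $\widetilde\Omega(n^2\min(n,1/\varepsilon)^2)$. This is nearly tight for $\varepsilon\le1/n$, and its tightness for larger $\varepsilon$ remains open.

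## A Extended discussion of related work

### A.1 Linear programs for bisimulation metrics

Chen et al. (2012) described the metric by an LP with exponentially many constraints. Bacci et al. (2017), working with continuous-time chains, gave one with $n^4+O(n^2)$ constraints. The programs of Calo et al. (2024, 2025) have about $n^4$ nonnegative variables, and Suilen and Pérez (2026) obtain polynomial-size programs through robust Markov decision processes. These are all upper bounds.

In the other direction, chains that take one uniform step give the Birkhoff polytope, which needs $\Omega(n^2)$ inequalities (Fiorini et al., 2013). That bound has the order of the dimension of the cost, whereas Theorem 1 nearly reaches its square.

### A.2 Extended formulations

The link between formulations and nonnegative factorizations is due to Yannakakis (1991). It was extended to cones by Gouveia et al. (2013) and to approximations by Braun et al. (2015), and Lemma 1 is a variant of these results. Fawzi and Parrilo (2013) proved lower bounds over small semidefinite blocks for the correlation polytope. Conforti et al. (2020) bounded the number of extra variables needed to describe the convex hull of two polytopes, a question related in spirit to ours.

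Three parts of our proof adapt known ideas. Lemma 4 follows the use of juntas by Chan et al. (2016). Lemma 5 follows the spectral polynomial method of Razborov (2003), with Markov's inequality used as in Nisan and Szegedy (1994). Lemma 7 builds on the hidden-matching analysis of Gavinsky et al. (2008). The new parts are the hard instance and the argument that makes the factors $D$, $D$ and $m^2$ multiply.

## B The proof of Theorem 1

### B.1 The proof of Lemma 1

We first approximate the gaps by values of affine functions that are nonnegative on $Q$.

For a dual formulation, choose for each cost a point $q_c=(c,V,z)\in Q$ with $V\ge d_c-\varepsilon$. The affine function $(c,V,z)\mapsto\langle c,\nu^\pi_{xy}\rangle-V(xy)+\varepsilon$ is nonnegative on $Q$, and its value at $q_c$ is within $2\varepsilon$ of the gap.

For a primal formulation, fix a row $(xy,\pi)$ and let $\nu=\nu^\pi_{xy}$. For every $c$, the infimum of $\Phi(c,q)-\langle c,\nu\rangle$ over the points of $Q$ with $\nu_0=\delta_{xy}$ is at most $\varepsilon$. This function is affine in each argument, both domains are convex, and the cube of costs is compact. The minimax theorem (Sion, 1958) therefore gives one such point $q$ with
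$$\Phi(c,q)\le\langle c,\nu\rangle+2\varepsilon\quad\text{for all }c.$$
Accuracy at the constant cost $1/2$ gives $\Phi(c,q)+\Phi(1-c,q)=2\Phi(1/2,q)\ge1-2\varepsilon$. Applying the display to $1-c$, we get $\Phi(c,q)\ge\langle c,\nu\rangle-4\varepsilon$. The affine function $\Phi(c,\cdot)-\langle\nu_0,d_c\rangle+\varepsilon$ is nonnegative on $Q$, and its value at $q$ is within $3\varepsilon$ of the gap.

In both cases we have a finite matrix of values $\psi(q)$, with $q\in Q$ and $\psi$ affine and nonnegative on $Q$. Replace each $K_r$ by the convex hull $K_r'$ of the finitely many points $A_r(q)$. This gives a polyhedron inside $Q$ that contains all the chosen points. By the affine Farkas lemma, each $\psi$ equals $\sum_r\psi_r\circ A_r$ on $\mathcal A$, where $\psi_r$ is affine and nonnegative on $K_r'$. (The nonnegative constant term is absorbed into $\psi_1$.) For each $r$, the matrix of values $\psi_r(A_r(q))$ is nonnegative and has rank at most $k+1$. ∎

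### B.2 Reduction to Theorem 2

We may assume that $\varepsilon$ equals its upper bound.

For part (a), give reward $1$ to the states labeled $+$ and reward $0$ to all others, and let $c(xy)=|r_{\mathcal X}(x)-r_{\mathcal Y}(y)|$. To the row $(w,p)$, associate the initial pair $w$ and any transition coupling that uses $p$ at $w$. The matrix of gaps is $\gamma S$.

For part (b), let $\mathrm{TV}_{ij}$ be the total variation distance between the label distributions reached in one step from $i$ and from $j$. Define the cost to be

- $1-\gamma$ on pairs of labeled states with different labels,
- $\gamma(1-\mathrm{TV}_{ij})$ on pairs $ij$ of starting states,
- $\gamma(1-\gamma)$ on pairs containing a sink,

and $0$ elsewhere. By Equation (1), every pair reachable in one step from the roots has distance $\gamma(1-\gamma)$. Thus every coupling of the first step is optimal.

For the row $(w,p)$, let the first step put mass $1/(2D)$ on $w$ and on the pair of sinks, and pair every other starting state with the opposite sink. At $w$, use the plan $p$. The matrix of gaps is $\gamma^2(1-\gamma)S/(2D)$.

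In both cases, Lemma 1 and rescaling give a sum of $R$ nonnegative matrices of rank at most $k+1$ within $6L^{-7}\le L^{-6}$ of $S$. Theorem 2 completes the proof. ∎

## C The proof of Theorem 2

In this appendix we write $k=k_0+1$, and suppose for contradiction that
$$R<D^2m^2/(k^{11}L^{74}).\tag{4}$$
In particular, $Rk\le n^4$. Adding $n^{-10}$ to every entry of every term gives matrices $H_1,\dots,H_R$ of rank at most $k$ that satisfy, entrywise,
$$H_r\ge n^{-10},\qquad \sum_rH_r\le2,\qquad\Big|\sum_rH_r-S\Big|\le2L^{-6}.\tag{5}$$

Set $\tau=\lfloor m/L^5\rfloor$, so that $20L^3\le\tau\le m/2$. We will consider a distribution on entries with slack $\tau/(3m)\ge L^{-5}/4$, split the sum into three parts, and show that each part contributes only $O(L^{-11/2})$.

### C.1 General tools

The first tool is the standard choice of a basis of maximal volume.

**Lemma 2.** *Let $H$ be a finite matrix of rank at most $k$ with entries in $[n^{-10},2]$. Its rows can be written as $H(x,\cdot)=\sum_\ell f_\ell(x)g_\ell$ with at most $k$ terms, where $0\le g_\ell\le2n^{10}$, $\mathbb Eg_\ell=1$ and $|f_\ell(x)|\le\mathbb EH(x,\cdot)$. Expectations are over a uniform column.*

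*Proof.* Divide each row by its mean. Among the resulting rows, choose a basis of the row space spanning the largest volume. By Cramer's rule, every normalized row has coefficients in $[-1,1]$ in this basis. ∎

**Lemma 3.** *Let $g:\{\pm1\}^N\to[-n^{11},n^{11}]$ have $\alpha=\mathbb E|g|\le16$. Then $\sum_{|I|\le q}\widehat g(I)^2=O(\alpha L^q)$, uniformly in $q$ and $N$.*

*Proof.* The hypercontractive inequality states that $\sum_I\rho^{|I|}\widehat g(I)^2\le(\mathbb E|g|^{1+\rho})^{2/(1+\rho)}$ for $\rho\in[0,1]$ (O'Donnell, 2014, Chapter 9). For $\rho=1/L$, the right-hand side is at most $(\exp(11)\alpha)^{2/(1+\rho)}\le16\exp(22)\alpha$. ∎

### C.2 Dependence on the private labels

For $w=(i,j)$ and $e\in\{\pm1\}^4$, define
$$H_r^{w,e}(p,\omega)=\mathbb E_s\big[H_r((w,p),(\omega,s))\,\big|\,(s_i,s'_j)=e\big].$$
The slack depends on $w$ and $s$ only through $e$, and we write it as $S^e(p,\omega)$. By (5), $\sum_rH_r^{w,e}$ is within $2L^{-6}$ of $S^e$. Below, the starting states of the two chains are regarded as distinct objects.

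**Lemma 4.** *For each $r$ and $\omega$ there is a set $J_r(\omega)$ of $O(k^3L^{16})$ starting states with the following property. Suppose that $e$ and $e'$ differ only in the labels belonging to one member of $w$, and that this member is not in $J_r(\omega)$. Then, for every plan $p$,*
$$|H_r^{w,e}(p,\omega)-H_r^{w,e'}(p,\omega)|\le32L^{-6}\,\mathbb E_sH_r((w,p),(\omega,s)).$$

*Proof.* Fix $\omega$, and apply Lemma 2 to $H_r$ with rows $(w,p)$ and columns $s$. Call a set $I$ of at most four coordinates *large* if $|\widehat g_\ell(I)|\ge L^{-6}/k$ for some $\ell$. By Lemma 3, there are $O(k\cdot L^4\cdot k^2L^{12})$ large sets. Let $J_r(\omega)$ consist of the starting states that own a coordinate of a large set.

The conditional expectation $H_r^{w,e}$ is the Fourier expansion of a row, restricted to the $16$ subsets of four coordinates. Every subset whose term changes between $e$ and $e'$ contains a coordinate owned by a state outside $J_r(\omega)$, and so is not large. Its coefficient is therefore at most $L^{-6}$ times the mean of the row in absolute value. ∎

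Let $e_0$ be the pattern $s_i=s'_j=(+,-)$. For each entry $(p,\omega)$, split
$$\sum_rH_r^{w,e_0}(p,\omega)=U_1^w(p,\omega)+U_2^w(p,\omega)+U_3^w(p,\omega).\tag{6}$$
Here $U_1^w$ collects the terms with $j\notin J_r(\omega)$, $U_2^w$ collects the remaining terms with $i\notin J_r(\omega)$, and $U_3^w$ collects those with $i,j\in J_r(\omega)$. These conditions do not depend on the row $p$. Each of the three matrices thus has rank at most $Rk\le n^4$, and entries in $[0,2]$.

### C.3 Terms that ignore a starting state

Consider pairs $(p,\omega)$ in which $B_1$ is labeled entirely $+$ and $B_2$ entirely $-$. The *profile* of such a pair is $\theta=(\alpha_1,\alpha_2,h_{+-},h_{-+})$. Here $\alpha_1$ counts the minus labels in $A_1$, $\alpha_2$ counts the plus labels in $A_2$, and $h_{+-},h_{-+}$ count the matching edges of the indicated types.

Since the labelings are balanced, $A_0$ has $m+\alpha_1-\alpha_2$ plus labels and $B_0$ has $m$. Hence $h_{+-}-h_{-+}=\alpha_1-\alpha_2$, and the other edge counts are
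$$h_{++}=m+\alpha_1-\alpha_2-h_{+-},\qquad h_{--}=m-\alpha_1+\alpha_2-h_{-+}.$$

The pairs with a given profile form one orbit of $\mathrm{Sym}(A)\times\mathrm{Sym}(B)$. Let $\mathbb E_\theta$ denote the average over this orbit. Under it, $p$ and $\omega$ are each uniformly distributed. We use the four directions
$$\theta^1=(0,0,1,1),\quad\theta^2=(1,1,0,0),\quad\theta^3=(1,0,1,0),\quad\theta^4=(0,1,0,1).$$
They satisfy $\theta^1+\theta^2=\theta^3+\theta^4$, and $\lambda\theta^\ell$ is a profile for every integer $0\le\lambda\le m/2$.

**Lemma 5.** *If $H(p,\omega)$ has entries in $[0,2]$ and rank at most $n^4$, then*
$$\big|\mathbb E_{\tau\theta^1}H+\mathbb E_{\tau\theta^2}H-\mathbb E_{\tau\theta^3}H-\mathbb E_{\tau\theta^4}H\big|=O(L^{-6}).$$

*Proof.* Let $d=\lceil300L\rceil$. We will show that $\mathbb E_\theta H$ is close to one polynomial of degree $d$ on all the profiles $\theta=\lambda\theta^\ell$ above.

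We use the standard decomposition of functions on a slice (see Filmus, 2016). The functions on balanced labelings of $A$ form an orthogonal sum $V_0\oplus\dots\oplus V_{2m}$ of pairwise nonisomorphic, absolutely irreducible representations of $\mathrm{Sym}(A)$. The space $V_a$ is spanned by the products $\prod_{l=1}^a(u(x_l)-u(x'_l))/2$ over $2a$ distinct states. Accordingly, the functions of $\omega$ decompose into the pairwise nonisomorphic irreducible spaces $V_a\otimes V_b$.

*High degrees.* Define $\mathcal Tg(p)=\mathbb E_\theta[g(\omega)\,|\,p]$. By Schur's lemma, $\mathcal T^*\mathcal T$ acts on $V_a\otimes V_b$ as a scalar $\kappa_{ab}\ge0$. Suppose that $a+b>d$ and $a\ge d/2$. (If instead $b\ge d/2$, use the same argument on $B$.)

Take a product $\varphi\in V_a\otimes V_b$ of the above form, and a labeling $\omega$ at which all of its factors equal $1$. Draw $p$ given $\omega$, and then a fresh $\omega'=(u',v')$ given $p$. Then
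$$\kappa_{ab}=\mathbb E\varphi(\omega')\le\mathbb P[u'(x_l)\ne u'(x'_l)\text{ for all }l\le a].$$

Given $p$, the plus labels of $u'$ in $A_0$ form a uniform subset of $A_0$ with a prescribed density $q\in[1/4,3/4]$. This subset is independent of the labels outside $A_0$. Such a subset can be obtained by including elements independently with probability $q$ and conditioning on the most likely size, an event of probability at least $1/(2m+1)\ge1/n$. Under independent sampling, once all other labels are fixed, each $x_l\in A_0$ receives its required label with probability at most $3/4$. Hence $\kappa_{ab}\le n\,\mathbb E(3/4)^Z$, where $Z$ counts the $x_l$ lying in $A_0$.

Given $\omega$, the set $A_0\cap\{u=+\}$ is a uniform subset of $\{u=+\}$ with the same density $q$, and all the $x_l$ belong to $\{u=+\}$. The same comparison gives
$$\kappa_{ab}\le n^2(1-q/4)^a\le n^2(15/16)^{d/2}.$$

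Let $H'$ be obtained by projecting each row of $H$ onto the spaces with $a+b\le d$. With respect to the uniform probability measures on rows and columns, the singular values of $H$ sum to at most $\sqrt{\operatorname{rank}H}\,(\mathbb EH^2)^{1/2}\le2n^2$. Applying the bound on $\mathcal T$ to each term of the singular value decomposition gives
$$|\mathbb E_\theta H-\mathbb E_\theta H'|\le2n^3(15/16)^{d/4}\le1/n.\tag{7}$$

*Low degrees.* Each row of $H'$ is a polynomial of degree at most $d$ in the labels. Given $p$, the labels on $A_1$, the labels on $A_2$, and the types of the matching edges are three independent uniform arrangements, with counts affine in $\theta$. The probability of a specified outcome on at most $d$ states and edges is a constant times a product of falling factorials of these counts, of total degree at most $d$. Thus $\mathbb E_\theta H'=P(\theta)$ for a single polynomial $P$ of degree at most $d$.

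Let $P_\ell(\lambda)=P(\lambda\theta^\ell)$ and $m'=\lfloor m/2\rfloor$, and let $M$ be the maximum of $|P_\ell|$ on $[0,m']$. By (7), $|P_\ell|\le3$ at the integers in this interval. Markov's inequality for polynomials gives $|P_\ell'|\le2d^2M/m'$ on the interval. Hence $M\le3+d^2M/m'$, so $M\le6$. A second application gives $|P_\ell''|=O(d^4/m^2)$, and therefore
$$P(\tau\theta^\ell)=P(0)+\tau\langle\nabla P(0),\theta^\ell\rangle+O(d^4\tau^2/m^2).$$
The constant and linear terms cancel in the claimed combination, and $d^4\tau^2/m^2=O(L^{-6})$. ∎

**Lemma 6.** *For every $w$, we have $\mathbb E_{\tau\theta^1}[U_1^w+U_2^w]=O(L^{-6})$.*

*Proof.* Let $e$ have $s_i=(+,-)$ and any value of $s'_j$. Lemma 4 and (5) give
$$U_1^w\le\sum_rH_r^{w,e}+64L^{-6}\le S^e+66L^{-6}.$$
For the profile $\tau\theta^3$, choose $s'_j=(-,-)$. None of the $6m$ pairs is then labeled $(-,+)$, so $S^e=0$. For the profile $\tau\theta^4$, choose $s'_j=(+,+)$. None is labeled $(+,-)$, so again $S^e=0$.

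Thus $U_1^w\le66L^{-6}$ on both orbits. Since $\mathbb E_{\tau\theta^2}U_1^w\ge0$, Lemma 5 gives $\mathbb E_{\tau\theta^1}U_1^w=O(L^{-6})$. Exchanging the two chains preserves the orbit of $\tau\theta^1$, so the same argument applies to $U_2^w$. ∎

### C.4 Terms that depend on both starting states

The next lemma shows that a family of functions with small total mass cannot detect a change in the parities along most of a random matching. For $g:\{\pm1\}^\tau\times\{\pm1\}^\tau\to\mathbb R$, a permutation $\sigma$ of $[\tau]=\{1,\dots,\tau\}$, and $\zeta\in\{\pm1\}^\tau$, write
$$G(\sigma,\zeta)=\mathbb E\big[g(\xi,\xi')\,\big|\,\xi_a\xi'_{\sigma(a)}=\zeta_a\text{ for all }a\big]=\sum_{I\subseteq[\tau]}\widehat g(I,\sigma(I))\prod_{a\in I}\zeta_a.\tag{8}$$
Let $\zeta^T$ denote $\zeta$ with the coordinates in $T$ negated.

**Lemma 7.** *Let $0<\delta\le1$. Consider at most $n^4$ functions $g_\ell$ with values in $[0,n^{11}]$ and means $\alpha_\ell\le16$, such that $\Lambda=\sum_\ell\alpha_\ell\le\delta^4\tau^2/L^7$. There are sets $T=T(\sigma)\subseteq[\tau]$ such that, for independent uniform $\sigma$ and $\zeta$,*
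$$\mathbb E[\tau-|T|]\le1+O(\delta^2\tau),\qquad\mathbb E\max_\ell|G_\ell(\sigma,\zeta)-G_\ell(\sigma,\zeta^T)|=O(\delta\sqrt L).$$

*Proof.* Multiplying $g_\ell$ by the product of all $2\tau$ variables complements the index sets of its Fourier coefficients and preserves $|g_\ell|$. Lemma 3 therefore controls both the lowest and the highest degrees.

Associate with each $g_\ell$ two $\tau\times\tau$ matrices, with entries $\widehat g_\ell(\{a\},\{b\})$ and $\widehat g_\ell([\tau]\setminus\{a\},[\tau]\setminus\{b\})$. Their squared Frobenius norms are $O(\alpha_\ell L^2)$. Summing over all these matrices $\Gamma$, we get
$$\sum_\Gamma\|\Gamma\|^2=O(\Lambda L^2),\qquad\sum_\Gamma\|\Gamma\|^4=O(\Lambda L^4).$$

Call $(a,b)$ *heavy* if $|\Gamma(a,b)|>\delta$ for some $\Gamma$. There are $O(\Lambda L^2/\delta^2)=O(\delta^2\tau^2)$ heavy pairs. Let $T$ consist of those $a$ for which $(a,\sigma(a))$ is not heavy, with one element removed if necessary to make $|T|$ even. This gives the first claim. For the second, we split (8) according to $|I|$.

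*Sizes $0$ and $\tau$.* These terms do not change, because $|T|$ is even.

*Sizes $1$ and $\tau-1$.* These terms change by at most $4\max_\Gamma|\sum_{a\in T}\Gamma(a,\sigma(a))\zeta_a|$ in total. Put
$$Y_\Gamma=\sum_{a\in T}\Gamma(a,\sigma(a))^2,\qquad Z=\sum_\Gamma\sum_{a\ne a'}\Gamma(a,\sigma(a))^2\,\Gamma(a',\sigma(a'))^2.$$
We have $Y_\Gamma^2\le\delta^2Y_\Gamma+Z$, and so $Y_\Gamma\le\delta^2+\sqrt Z$. Also, $\mathbb EZ\le\sum_\Gamma\|\Gamma\|^4/(\tau(\tau-1))=O(\delta^4)$. Given $\sigma$, we are maximizing over at most $2n^4$ Rademacher sums with variances $Y_\Gamma$. The subgaussian maximal inequality bounds the expected maximum by $O(\sqrt L(\delta+Z^{1/4}))$. Averaging over $\sigma$ gives $O(\delta\sqrt L)$.

*Other sizes.* Let $G_\ell^\circ$ be the part of (8) with $2\le|I|\le\tau-2$. Then
$$\mathbb E(G_\ell^\circ)^2=\sum_{q=2}^{\tau-2}\binom\tau q^{-1}\sum_{|I|=|I'|=q}\widehat g_\ell(I,I')^2.$$
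Write $b=\min(q,\tau-q)\ge2$, so that $\binom\tau q\ge(\tau/b)^b\ge2^b$.

There are at most $40L$ terms with $b\le20L$. By Lemma 3 and $\tau\ge20L^3$, each is $O(\alpha_\ell(bL^2/\tau)^b)=O(\alpha_\ell L^6/\tau^2)$. By Parseval's identity, the remaining terms sum to at most $2^{-20L}n^{11}\alpha_\ell\le\alpha_\ell/\tau^2$. Hence
$$\mathbb E\max_\ell|G_\ell^\circ|\le\Big(\sum_\ell\mathbb E(G_\ell^\circ)^2\Big)^{1/2}=O\big((\Lambda L^7/\tau^2)^{1/2}\big)=O(\delta^2).$$
The same bound holds at $\zeta^T$, which is uniform given $\sigma$. ∎

**Lemma 8.** *We have $D^{-2}\sum_w\mathbb E_{\tau\theta^1}U_3^w=O(L^{-11/2})$.*

*Proof.* We first reduce to the setting of Lemma 7. A *frame* fixes the following data:

- the partitions of $A$ and $B$, with $A_1,B_1$ labeled $+$ and $A_2,B_2$ labeled $-$;
- $2m-2\tau$ matching edges, half labeled $(+,+)$ and half labeled $(-,-)$;
- enumerations $x_a^o$ and $y_a^o$, with $a\in[\tau]$ and $o\in\{\pm1\}$, of the remaining states of $A_0$ and $B_0$.

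Within a frame, $(\xi,\xi')$ specifies the balanced labeling $\omega$ with $u(x_a^o)=o\xi_a$ and $v(y_a^o)=o\xi'_a$. Likewise, $(\sigma,\zeta)$ specifies the plan that matches $x_a^o$ to $y_{\sigma(a)}^{-o\zeta_a}$.

Call $a$ *bad* if $\xi_a\xi'_{\sigma(a)}=\zeta_a$. A bad index contributes one edge of type $(+,-)$ and one of type $(-,+)$, and the other indices contribute no mismatches. Thus
$$S^{e_0}=\#\{\text{bad indices}\}/(3m).\tag{9}$$

Draw the frame and $(\sigma,\zeta)$ uniformly, and then draw $(\xi,\xi')$ uniformly subject to all indices being bad. The result has profile $\tau\theta^1$, and its law is invariant under $\mathrm{Sym}(A)\times\mathrm{Sym}(B)$, so it is uniform on that orbit. It therefore suffices to prove the bound within each frame.

Fix a frame, and apply Lemma 2 to $H_r$ with rows $(w,\sigma,\zeta)$ and columns $(\xi,\xi',s)$. This gives coefficients $f_{r\ell}$ and functions $g_{r\ell}$, where the $g_{r\ell}$ do not depend on $w$. By (5), $\sum_{r,\ell}|f_{r\ell}|\le2k$ in every row. Define
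$$g_{r\ell}^w(\xi,\xi')=\mathbb I\{i,j\in J_r(\omega)\}\ \mathbb E_s\big[g_{r\ell}(\xi,\xi',s)\,\big|\,(s_i,s'_j)=e_0\big],$$
so that $U_3^w=\sum_{r,\ell}f_{r\ell}\,g^w_{r\ell}$ within the frame.

These functions take values in $[0,2n^{10}]$. Since the conditioning event has probability $1/16$, we have $\mathbb Eg_{r\ell}^w\le16$ and
$$\sum_w\mathbb Eg^w_{r\ell}\le16\max_\omega|J_r(\omega)|^2=O(k^6L^{32}).$$
By (4), the total mass $\Lambda_w=\sum_{r,\ell}\mathbb Eg_{r\ell}^w$ therefore satisfies
$$\frac1{D^2}\sum_w\Lambda_w=O\Big(\frac{Rk^7L^{32}}{D^2}\Big)=O\Big(\frac{m^2}{k^4L^{42}}\Big)=O\Big(\frac{\tau^2}{k^4L^{32}}\Big).$$

Set $\delta=1/(kL^6)$, so that $\delta^4\tau^2/L^7=\tau^2/(k^4L^{31})$. The mass $\Lambda_w$ exceeds this threshold for only an $O(1/L)$ fraction of the pairs $w$. Within the frame, $U_3^w\le\tau/(3m)+2L^{-6}$ by (5) and (9). These pairs thus contribute $O(L^{-6})$ to the average.

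For any other $w$, apply Lemma 7 to the functions $g^w_{r\ell}$. The expectation of $U_3^w$ when all indices are bad is
$$\mathbb E\sum_{r,\ell}f_{r\ell}(w,\sigma,\zeta)\,G_{r\ell}^w(\sigma,\zeta)\ \le\ \mathbb E\sum_{r,\ell}f_{r\ell}(w,\sigma,\zeta)\,G_{r\ell}^w(\sigma,\zeta^T)+O(k\delta\sqrt L).$$
The sum on the right is an average of $U_3^w$ at the same plan, over labelings whose bad indices are exactly those outside $T$. By (5) and (9), its expectation is at most
$$\frac{\mathbb E[\tau-|T|]}{3m}+2L^{-6}=O(L^{-6}).$$
Finally, $k\delta\sqrt L=L^{-11/2}$. ∎

### C.5 Putting the bounds together

On the orbit of $\tau\theta^1$, the slack $S^{e_0}$ equals $\tau/(3m)\ge L^{-5}/4$. Average (6) over this orbit and over $w$. By (5) and Lemmas 6 and 8,
$$\frac{L^{-5}}4-2L^{-6}\ \le\ \frac1{D^2}\sum_w\mathbb E_{\tau\theta^1}\big[U_1^w+U_2^w+U_3^w\big]=O(L^{-11/2}).$$
This is impossible once $n$ exceeds an absolute constant. Hence (4) is false, which proves Theorem 2. ∎
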